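# Prediction at the Birthday Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a polynomial-time algorithm watch an unknown hidden Markov model (HMM) before it can predict it? For $n$ states and $d$ symbols, Sharan, Kakade, Liang and Valiant showed that Markov models with $d^{O(\log n/\epsilon)}$ parameters achieve KL error $\epsilon$, and that $d^{O(\log n/\epsilon^2)}$ parameters suffice for $\ell_1$ error $\epsilon$. Their conditional lower bound on the amount of data is $d^{\Omega(\log n/\epsilon)}$ for both losses, and requires $d\gg n$.

We determine the answer up to a factor $n^{5/2+o(1)}$, for every fixed alphabet and accuracy, and for KL loss and every continuous loss. The answer is $n^{\rho/2}$, where $\rho$ is an explicit optimization over a single observation. The upper bound is unconditional and needs only about the square root of the Markov model's size. The lower bound assumes only the XOR case of the conjecture used in the earlier work. For large alphabets, we raise the $\ell_1$ lower bound to the optimal $d^{\Omega(\log n/\epsilon^2)}$. We also prove, unconditionally, that a bound on the mutual information between past and future is not enough to obtain the square root.

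## 1 Data, Computation, and Loss

An algorithm reads $x_1,\dots,x_T$ from an unknown HMM with $n$ states and $d$ symbols, and predicts each symbol before it arrives. Its error is measured against the true conditional distribution and averaged over time. Without a limit on computation, $\tilde O(n^2+nd)$ observations give any constant error [7]. *How many observations does an efficient algorithm need?*

Sharan, Kakade, Liang and Valiant [15] proved that the last $\ell$ symbols suffice for KL error $(\ln n)/\ell$. One can therefore predict by tabulating $d^\ell$ contexts. They also gave evidence that an exponential dependence on $\ell$ is unavoidable. Three questions remained.

- **Is the table the right size?** Even for KL loss, their exponents differ by a large constant factor.
- **What happens for small alphabets?** Their binary lower bound comes from noisy parity, and by [2] it is at most $n^{o(1)}$ for constant error.
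- **How does the answer depend on the loss?** They pose this question and leave it open. For $\ell_1$ and zero-one loss, their upper and lower exponents scale as $1/\epsilon^2$ and $1/\epsilon$.

One formula answers all three. Let $F(P,Q)$ be the loss for predicting $Q$ when the truth is $P$. An *experiment* is a finitely supported random pair $(S,P)$, where $P$ is a distribution on $[d]$, together with a symbol $X$ drawn from $P$. Its entropy, information and value are

$$
\mathsf H=H(X\mid S),\qquad \mathsf I=I(P;X\mid S),\qquad \mathsf V=\mathbb E\,\inf_Q\mathbb E[F(P,Q)\mid S].
$$

Define

$$
\rho=\rho_F(\epsilon)=\sup\{\mathsf H/\mathsf I:\ \mathsf V>\epsilon\}.
$$

**Theorem 1.** *Fix $d\ge2$, $\epsilon>0$, $\alpha>0$, and a loss $F$ that is continuous or is the KL divergence. Let $T=\lfloor n^\alpha\rfloor$.*

*(a) Suppose $\alpha<\rho/2$. Under the noisy XOR conjecture (Conjecture 1), no polynomial-time predictor has error at most $\epsilon$ on all stationary $n$-state HMMs for all large $n$.*

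*(b) Suppose $\alpha>(\rho+5)/2$. For every $\epsilon'>\epsilon$, some polynomial-time predictor has error at most $\epsilon'$ on all $n$-state HMMs for all large $n$.*

Part (b) uses one trajectory and makes no assumption about mixing, rank or conditioning.

### 1.1 Interpretation of the Exponent

Think of $S$ as what the learner knows, and of $P$ as what the optimal predictor knows. The learner's error is then $\mathsf V$.

An HMM can conceal $P$ by computing it as a secret function of a long window of earlier symbols. This requires $\mathsf I$ nats of hidden information per symbol, and those nats occupy the state while the window is being emitted. A state of $\ln n$ nats therefore supports a window of length $(\ln n)/\mathsf I$. Such a window has about $n^{\mathsf H/\mathsf I}$ typical values. Theorem 1 says that the secret can be kept until windows begin to repeat, which happens at the square root of this number, and not much longer.

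### 1.2 Implications of Theorem 1

Appendix C evaluates $\rho$ for the three losses studied in [15]. The first row below is exact. In the others, exponents are given up to a factor $1+o(1)$ as $\epsilon\to0$, with $d\to\infty$ as well in the last row. The Markov column comes from the bound $(\ln n)/\ell$ and Pinsker's inequality.

| Loss | $\rho$ | Markov contexts | Threshold $n^{\rho/2}$ |
|---|---|---|---|
| KL | $(\ln d)/\epsilon$ | $d^{\ln n/\epsilon}$ | $d^{\ln n/(2\epsilon)}$ |
| $\ell_1$, even $d$ | $2(\ln d)/\epsilon^2$ | $d^{2\ln n/\epsilon^2}$ | $d^{\ln n/\epsilon^2}$ |
| zero-one, $d=2$ | $(\ln d)/(2\epsilon^2)$ | $d^{\ln n/(2\epsilon^2)}$ | $d^{\ln n/(4\epsilon^2)}$ |
| zero-one, large $d$ | $(\ln d)/(8\epsilon^2)$ | $d^{\ln n/(2\epsilon^2)}$ | $d^{\ln n/(16\epsilon^2)}$ |

The optimal improvement over the Markov table is thus a square root in the first three rows and an eighth root in the last. For example, to guess the bits of a binary HMM within five percentage points of the optimal accuracy, $n^{72}$ observations suffice, and under Conjecture 1, $n^{69}$ do not. The theorem also covers continuous losses that put extra weight on rare symbols, a type of metric proposed in [15].

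### 1.3 Further Lower Bounds

The main lower bound of [15] fixes $n$ and $\epsilon$ and lets $d$ grow. We close the $\ell_1$ gap in that regime too, including for polynomially small $\epsilon$.

**Theorem 2.** *Assume Conjecture 1. There is a constant $c>0$ such that the following holds for all large $n$, all $n^{-1/5}\le\epsilon\le1/40$, and all $0<\alpha\le c\ln n/\epsilon^2$. With $T=\lfloor d^\alpha\rfloor$, no predictor running in time polynomial in $d$ has $\ell_1$ or zero-one error at most $\epsilon$ on all $n$-state HMMs for all large $d$.*

The window bound in [15] uses only one property of an HMM: the mutual information between its past and future is at most $\ln n$. That property alone does not permit the square root.

**Theorem 3.** *Fix $d,F,\epsilon$ as in Theorem 1, let $0<\alpha<\rho$, and let $T=\lfloor n^\alpha\rfloor$. For all large $n$, every predictor, regardless of running time, has error greater than $\epsilon$ on some stationary process whose past and future have mutual information at most $\ln n$.*

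For KL loss, $n^\rho$ is exactly the number of Markov contexts. On this larger class, the Markov model has the optimal exponent, including its leading constant.

### 1.4 Future Directions

We do not know where the true exponent lies between $\rho/2$ and $(\rho+5)/2$. Theorem 1 keeps $d$ and $\epsilon$ fixed, and Theorem 2 does not identify the leading constant when $d\gg n$. It would also be interesting to know whether a better algorithm for noisy XOR would yield a better predictor for every HMM.

### 1.5 Related Work

**Prediction of HMMs.** The closest later work is by Han, Jiang and Wu [7]. They give a polynomial-time predictor with KL risk $O(\log n\log d/\log T)$. Under cryptographic assumptions, they rule out risk $o(\log n/(\log T\log\log T))$ for small alphabets, and risk $o(1)$ when $d\ge T^{\Omega(1)}$. For fixed $d$ and $T=n^\alpha$, these bounds leave open whether the risk can tend to zero. For $\alpha>3$, Theorem 1 places the optimal limiting error between

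$$
\frac{\ln d}{2\alpha}\quad\text{and}\quad\frac{\ln d}{2\alpha-5}.
$$

Their risk is measured at the last time step. Our lower bound applies to it as well, since a last-step predictor can be run on a sliding window of a stationary process. Park and Tu [14] extend the window bound of [15] to continuous states, without addressing learning.

**Low-rank learning and compression.** Cutting a window in half to obtain a low-rank matrix is standard in spectral learning [9], and a similar cut underlies XOR refutation [1]. Low-rank distributions can be learned from a number of independent samples nearly linear in their dimension [10, 11]. We need a log-loss guarantee on arbitrary sequences. For this we use the matrix multiplicative weights approach of Hazan, Kale and Shalev-Shwartz [8], with a second-order correction as in [3]. Our parser and phrase count adapt those of Ziv and Lempel [18].

**Hard instances.** Emitting a random constraint followed by several parities is the idea of [15], and Theorem 2 is a short modification of it. Daniely and Vardi [5] encode sparse constraints in binary to prove hardness for automata. We also use Wyner's soft covering principle [17, 4]. Biasing each symbol by a secret function of its context resembles the watermark of [12]. The tradeoff between $\mathsf I$ and $\mathsf V$ is a form of Stratonovich's value of information [16].

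## 2 Proof Sketch of Theorem 1

For the upper bound, we parse the sequence into phrases from a dictionary of about $T/n^2$ strings and group the phrases in pairs. Forgetting everything before a pair costs at most $\ln n$ nats. The two phrases in a pair interact only through one hidden state, so their joint law has nonnegative rank at most $n$. We learn this law from about $n^2$ pairs per dictionary entry. We therefore pay $\ln n$ once for every *two* phrases, which is the source of the square root. The result is a multiplicative guarantee for log loss, and a minimax argument converts it into the optimal guarantee for any other loss.

For the lower bound, we realize a given experiment by a code that turns a short key into a long block of biased symbols. Each key bit is a noisy XOR of secret table entries, indexed by the preceding output. The windows for different keys overlap, so nearly every symbol both contributes to the learner's error and helps conceal later keys. This overlap is what gives the sharp constant.

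The overlap also creates feedback: the inputs to the XORs are biased by earlier XORs. We handle it by replacing the keys with random bits in chronological order. By the time a key is replaced, its inputs have become exactly uniform.

## 3 Definitions and Notation

Entropies are in nats. We write $H(P,Q)=-\sum_xP(x)\ln Q(x)$ for cross-entropy.

An $n$-state HMM is a time-homogeneous Markov chain on at most $n$ states, with any initial distribution, in which each state has an emission distribution on $[d]$. Let $P_t$ be the law of $x_t$ given $x_{<t}=(x_1,\dots,x_{t-1})$. A predictor knows $n,d,T$, may be randomized, and outputs a distribution $Q_t$ after reading $x_{<t}$. Its *error* is

$$
\frac1T\sum_{t=1}^T\mathbb E\,F(P_t,Q_t).
$$

In Theorem 1, polynomial time allows a polynomial in $n$ of any degree. We ignore rounding errors in matrix exponentials and in sampling, which can be made exponentially small in polynomial time.

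A *continuous loss* is a continuous function $F\ge0$ on pairs of distributions with $\min_QF(P,Q)=0$ for every $P$. Examples are $\|P-Q\|_1$ and the relative zero-one loss $\max_xP(x)-\sum_xP(x)Q(x)$.

We take $\epsilon$ small enough that some experiment has $\mathsf V>\epsilon$. For KL loss, $\mathsf V=\mathsf I$. For a continuous loss, Pinsker's inequality and uniform continuity show that $\mathsf V>\epsilon$ keeps $\mathsf I$ bounded away from zero. Since $\mathsf I\le\mathsf H\le\ln d$, we have $1\le\rho<\infty$.

## 4 Predicting Well with Fewer Samples

We begin with an online learner for low-rank distributions. The proof is in Appendix A.

**Lemma 1.** *Let $16N\le T$. There is a polynomial-time algorithm that reads pairs $(a_1,b_1),\dots,(a_M,b_M)\in[N]^2$, where $M\le T$ is not known in advance, and announces a distribution $q_i$ before each pair. All its probabilities are at least $e^{-O(\sqrt{NT})}$. For every $G(a,b)=\sum_{h=1}^nf_h(a)g_h(b)$ with $f_h,g_h\ge0$ and total mass at most one,*

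$$
\sum_{i=1}^M\ln\frac{G(a_i,b_i)}{q_i(a_i,b_i)}\le M\ln\frac{12T}{M}+O\big(n\sqrt{NT}\ln(nT)\big).
$$

The lemma yields a compressor that competes with every HMM on every sequence.

**Proposition 1.** *Fix $d$, $R>1$ and $\alpha>(R+5)/2$, and let $T=\lfloor n^\alpha\rfloor$. There is a polynomial-time predictor $\hat P_t$ such that, for every sequence and every $n$-state HMM, the code lengths $L=-\sum_t\ln\hat P_t(x_t)$ and $L^*=-\ln\Pr(x_1,\dots,x_T)$ satisfy*

$$
(R-1)L\le RL^*+o(T). \tag{4.1}
$$

*The $o(T)$ term is uniform over sequences and HMMs.*

*Proof.* Choose $\tau>0$ with $2(\alpha-3-\tau)>R-1$, and set $U=\lceil n^{2+\tau}\rceil$.

**The predictor.** Maintain a $d$-ary tree, initially a root with $d$ leaves. A *phrase* is read by following the input from the root to a leaf. Once a leaf has been used $U$ times, it receives $d$ children. Thus no string occurs as a phrase more than $U$ times, and at most $N=d(1+\lfloor T/U\rfloor)$ non-root nodes are created. Number them in order of creation.

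Feed consecutive disjoint pairs of phrases to Lemma 1. Predict the first phrase of a pair with the marginal of $q_i$, and the second with its conditional distribution. In both cases, restrict to the current leaves and renormalize. This can only increase the probability of the true phrase, and it determines next-symbol predictions $\hat P_t$. Let $M$ be the number of complete pairs. An unfinished pair costs $O(\sqrt{NT})$. Both this cost and the last term in Lemma 1 are $o(T)$.

**The comparator.** Let $\Pr(a\mid h)$ be the probability of emitting the string $a$ from state $h$. For nonempty strings $a,b$, put

$$
G_1(a)=\frac{\sum_h\Pr(a\mid h)}{2n|a|^2},\qquad
G(a,b)=\frac{\sum_h\Pr(ab\mid h)}{4n|a|^2|b|^2}.
$$

Both have total mass at most one, since $\sum_{j\ge1}1/(2j^2)<1$. Conditioning on the state that emits the first symbol of $b$ shows that $G$ has the form required by Lemma 1.

After any history, a string $a$ has conditional probability at most $\sum_h\Pr(a\mid h)$. Put $E=M\ln(12T/M)$. By concavity, the sum of $\ln(2|a|^2)$ over the $2M$ phrases is at most $4E$. Hence $-\sum_i\ln G(a_i,b_i)\le L^*+M\ln n+4E$, and Lemma 1 gives

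$$
L\le L^*+M\ln n+5E+o(T). \tag{4.2}
$$

**The number of phrases.** In the same way, the sum of $-\ln G_1$ over the $2M$ phrases is at most $L^*+2M\ln n+4E$. By Gibbs' inequality this sum is at least $2M$ times the empirical entropy of the phrases, and so at least $2M\ln(2M/U)$. Therefore

$$
2M\ln\frac{T}{Un}\le L^*+6E. \tag{4.3}
$$

The inequality $\ln z\le z/s+\ln s$, with $s=\ln n$, gives $E\le12T/\ln n+M\ln\ln n$. Also $\ln(T/(Un))=(\alpha-3-\tau+o(1))\ln n$. By the choice of $\tau$, (4.3) implies

$$
M\ln n+5E\le \frac{L^*}{R-1}+o(T).
$$

Substituting into (4.2) proves (4.1). ∎

*Proof of Theorem 1(b).* Choose $R$ with $\rho<R<2\alpha-5$, and apply Proposition 1.

For KL loss, take an equal Bayesian mixture of this predictor and the uniform distribution on sequences. Then (4.1) still holds, and $L\le T\ln d+\ln2$. The error is

$$
\frac{\mathbb E[L-L^*]}T\le\frac{\mathbb EL}{RT}+o(1)\le\frac{\ln d}{R}+o(1).
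$$

This is eventually below $\epsilon$, because $\rho=(\ln d)/\epsilon$.

Now let $F$ be continuous, and assign each experiment the number $g=R\mathsf I-\mathsf H$. The set of attainable pairs $(g,\mathsf V)$ is convex, since we can mix two experiments and record the choice in $S$. Because $R>\rho$, every experiment with $g\le0$ has $\mathsf V\le\epsilon$. The experiment in which $P$ is always uniform has $g<0$. Thus

$$
\lambda=\inf_{g<0}\frac{\epsilon-\mathsf V}{|g|}
$$

is finite and nonnegative. Every experiment satisfies

$$
\mathsf V\le\epsilon+\lambda g. \tag{4.4}
$$

For $g\le0$ this is immediate. For $g>0$, mix with an arbitrary experiment of negative $g$ so that the mixture has $g=0$, and then take the infimum.

Fix a distribution $\tilde P$ with positive entries, and consider the game with payoff

$$
\Gamma(P,Q)=F(P,Q)-\lambda\big((R-1)H(P,\tilde P)-RH(P)\big).
$$

A finitely supported prior on $P$, with mean $\bar P$, is an experiment with constant $S$. For this experiment,

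$$
g=(R-1)H(\bar P)-R\,\mathbb EH(P)\le\mathbb E\big[(R-1)H(P,\tilde P)-RH(P)\big].
$$

So (4.4) gives $\min_Q\mathbb E\,\Gamma(P,Q)\le\epsilon$ for every such prior. The payoff is uniformly continuous. For any $\delta>0$, the minimax theorem on sufficiently fine nets therefore gives a finitely supported random $Q$ with $\mathbb E\,\Gamma(P,Q)\le\epsilon+\delta$ for every $P$.

Choose a finite set of positive distributions such that every $\hat P$ satisfies $\tilde P\ge e^{-\delta}\hat P$ coordinatewise for some member $\tilde P$. Store the random strategy for each member. This table does not depend on $n$. At time $t$, round $\hat P_t$ in this way and play the stored strategy. Since $\mathbb EL=\sum_t\mathbb EH(P_t,\hat P_t)$ and $\mathbb EL^*=\sum_t\mathbb EH(P_t)$, the error is at most

$$
\epsilon+\delta+\lambda(R-1)\delta+\frac\lambda T\,\mathbb E\big[(R-1)L-RL^*\big].
$$

By (4.1), this is below $\epsilon'$ for small $\delta$ and large $n$. ∎

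## 5 Lower Bound for Large Alphabets

A *secret* is a tuple of tables $\sigma_1,\dots,\sigma_k:[D]\to\{0,1\}$. The *noisy XOR label* of $\mathbf i\in[D]^k$ is

$$
\sigma_1(i_1)\oplus\cdots\oplus\sigma_k(i_k)\oplus e,
$$

where $e$ is a fresh Bernoulli($\eta$) bit. A *planted* sample is a uniform $\mathbf i$ with its label. A *null* sample is a uniform $\mathbf i$ with an independent uniform bit.

**Conjecture 1 (noisy XOR).** *Fix $k\ge3$, $0<\eta<1/2$ and $c<k/2$. No randomized polynomial-time algorithm distinguishes $D^c$ planted samples from $D^c$ null samples, with success probability $2/3$ in each case, for every secret and all large $D$.*

This follows from the XOR case of the conjecture of Feldman, Perkins and Vempala [6, Conjecture 1.5], which is the assumption in [15]. To see this, split $kD$ variables into $k$ groups and keep the clauses whose $s$th variable lies in group $s$ for every $s$. This retains a constant fraction of the clauses. Label each by the parity of its negations. Statistical-query and sum-of-squares lower bounds support the conjecture [6, 13].

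### 5.1 Replacing Keys in Order

Both of our computational lower bounds generate their output in *frames*. Consider a polynomial-time procedure for sampling a frame that, among its other steps, requests $B=O(\log D)$ key bits in sequence. Request $j$ specifies a tuple $\mathbf i_j\in[D]^k$ determined by the preceding steps.

In the *real* version, the answer is the noisy XOR label of $\mathbf i_j$ under the $j$th of $B$ independent uniform secrets. All frames share these secrets. In the *ideal* version, every answer is a fresh uniform bit. The *record* of a frame contains its output, tuples and keys.

**Lemma 2.** *Assume Conjecture 1. Suppose that in the ideal version each $\mathbf i_j$ is uniform, and that the steps before request $j$ can be sampled in polynomial time conditional on $\mathbf i_j$. Then no polynomial-time statistic $Y\in[0,1]$ of the records of at most $D^{k/2-1}$ frames satisfies $\mathbb E_{\rm ideal}Y-\mathbb E_{\rm real}Y\ge\Omega(1)$ for all large $D$.*

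*Proof.* In hybrid $j$, the first $j$ requests of every frame are ideal and the rest are real. Given a batch of samples, choose $j\in[B]$ uniformly and draw secrets for the requests after $j$. Turn each sample $(\mathbf i,y)$ into a frame as follows. Draw an ideal prefix conditional on $\mathbf i_j=\mathbf i$, answer request $j$ with $y$, and continue using the drawn secrets.

Null samples produce hybrid $j$. Planted samples with a uniform secret produce hybrid $j-1$. A constant gap for $Y$ would therefore give a gap $\Omega(1/B)$ between null and planted batches.

Adding the noiseless labels of a fresh uniform secret to a batch makes its secret uniform, and leaves the null distribution unchanged. Do this independently for $O(B^2)$ batches. Compare the average statistic with its average on equally many simulated null batches. By Chebyshev's inequality, this distinguishes the two cases with probability $2/3$. It uses $O(D^{k/2-1}\log^2D)$ samples, contradicting Conjecture 1. ∎

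### 5.2 Proof of Theorem 2

Guessing a mode of $Q$ has zero-one loss at most $\|P-Q\|_1$, so it suffices to treat zero-one loss. Set

$$
D=d,\quad \eta=\tfrac1{20},\quad \beta=5\epsilon,\quad b=\Big\lfloor\frac1{64\beta^2}\Big\rfloor,\quad m=\big\lfloor\tfrac14\log_2n\big\rfloor,\quad k=mb.
$$

A frame emits $k$ uniform symbols and requests $m$ key bits on this tuple. For each key bit it then emits $b$ bits, each independently equal to the key with probability $1/2+\beta$. The process starts at the beginning of a frame.

For fixed secrets this is an HMM. In the first half of a frame, the state holds the position, the $m$ running parities, and the $m$ table entries of the current symbol. The chain draws these entries with their probability under a uniform symbol, and the state emits a uniform symbol having those entries. In the second half, the state holds the position and the noisy keys. There are at most $2k4^m\le2mn^{9/10}\le n$ states.

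Let $Y$ be the average of $1-Q_t(x_t)$ over the positions in second halves.

In the ideal version, the laws of a $b$-bit block under the two key values have KL divergence at most $16\beta^2b\le1/4$. Their total variation distance is therefore below $0.36$. The earlier bits of the block are the predictor's only information about the key, so $\mathbb E_{\rm ideal}Y\ge1/2-0.36\beta$.

In the real version, guessing the noiseless parity succeeds with probability $1/2+0.9\beta$. The optimal predictor does at least as well. Zero-one loss is nonnegative at every position, so a predictor with error at most $\epsilon$ has

$$
\mathbb E_{\rm real}Y\le\tfrac12-0.9\beta+2\epsilon+o(1)=\tfrac12-0.5\beta+o(1).
$$

The gap is constant as $d\to\infty$. This contradicts Lemma 2 whenever $\alpha\le k/2-1$, and $k=\Omega(\log n/\epsilon^2)$. ∎

## 6 Lower Bound for Small Alphabets

The preceding construction uses each position either to conceal keys or to create prediction error. To reach $\rho/2$, we make positions do both, and we replace repetition by an optimal code.

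A *code* consists of integers $b,r\ge1$ and rational distributions $Z_j(w)$ on $[d]$, for $j\in[b]$ and $w\in\{0,1\}^r$. To encode a key $w$, draw a block $u\in[d]^b$ with independent symbols $u_j\sim Z_j(w)$. For uniform $w$, let $\mu$ be the law of $u$, and define the *value* of the code as

$$
v=\frac1b\sum_{j=1}^b\mathbb E\,\inf_Q\mathbb E\big[F(Z_j(w),Q)\mid u_{<j}\big].
$$

**Lemma 3.** *For every $0<R<\rho$, there is a code with $v>\epsilon$ and $H(\mu)>Rr\ln2$.*

The proof is in Appendix B.

### 6.1 Constructing the HMM

Fix $\alpha<\rho/2$ and apply Lemma 3 with $R=2\alpha$. Choose $\delta>0$ small and $k\ge3$ large enough that

$$
(k/2-1)(1-\delta)H(\mu)>\alpha\,(kr\ln2+b\ln d). \tag{6.1}
$$

Two further constants, $J>k$ and $\eta>0$, will be chosen last. Let $D\to\infty$ and put

$$
m=\left\lceil\frac{\ln D}{(1-\delta)H(\mu)}\right\rceil.
$$

**Chunks and indices.** A *chunk* consists of $m$ blocks, encoding $mr$ key bits in total. With uniform keys its law is $\mu^{\otimes m}$. Partition $[0,1]$ into intervals, one for each possible chunk, with lengths given by this law. To obtain the *index* of a chunk, choose a uniform point $z$ in its interval and return $\lceil Dz\rceil$. With uniform keys, the index is exactly uniform on $[D]$.

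Call a chunk *ambiguous* if it does not determine its index. At most $D$ strings are ambiguous. By the law of large numbers, all but $o(1)$ of the mass of $\mu^{\otimes m}$ lies on strings of probability at most $e^{-(1-\delta/2)mH(\mu)}=o(1/D)$. Hence a chunk with uniform keys is ambiguous with probability $o(1)$.

**Frames.** A frame has $J$ chunks. The first $k$ have uniform keys. Each key bit of each later chunk is requested on the tuple of indices of the preceding $k$ chunks.

Lemma 2 applies to this procedure. There are $(J-k)mr=O(\log D)$ requests. In the ideal version, the triples (keys, chunk, index) are independent and their indices are uniform. A triple has $\mathrm{poly}(D)$ possible values, with computable rational probabilities. It can therefore be sampled conditional on its index by enumeration.

**States.** Fix the secrets and concatenate independent frames, with time 1 at a uniformly random position of a frame. This is a stationary HMM. Its state holds the position, the current chunk, and the partial XORs for the next $k$ chunks. At a chunk boundary, the chain adds noise to the completed XORs, draws the next chunk and its index, and updates the partial XORs. The number of states is at most

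$$
n=Jmb\cdot d^{mb}\cdot2^{kmr}. \tag{6.2}
$$

Thus $n=\mathrm{poly}(D)$, and (6.1) gives $T=\lfloor n^\alpha\rfloor\le D^{k/2-1}$ for large $D$.

### 6.2 Reducing XOR to Prediction

Write $Z_t$ for the code distribution from which $x_t$ is drawn. It can be read from the frame's record. It is also close to the optimal prediction $P_t$ of the HMM with the given secrets.

**Lemma 4.** *In the real version, averaging over the secrets,*

$$
\frac1T\sum_t\mathbb E\|Z_t-P_t\|_1\le4(k/J+r\eta)+o(1).
$$

*Proof.* Let $\xi$ consist of the starting position and the symbols of the first frame that precede time 1. From $(\xi,x_{<t})$ and the secrets, form a guess $\hat Z_t$ by assuming that no noise occurred and resolving ambiguous indices arbitrarily.

This guess can fail only if $t$ is in one of the first $k$ chunks, one of its block's $r$ key bits was flipped, or one of the preceding $k$ chunks is ambiguous. Each secret is used once per frame, so a single real frame, averaged over secrets, has the ideal law. The failure probability is therefore at most $\gamma=k/J+r\eta+o(1)$.

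For fixed secrets, let $P'_t=\mathbb E[Z_t\mid\xi,x_{<t}]$, which is the law of $x_t$ given $(\xi,x_{<t})$. Jensen's inequality and the triangle inequality give

$$
\mathbb E\|Z_t-P'_t\|_1\le2\,\mathbb E\|Z_t-\hat Z_t\|_1\le4\gamma.
$$

Also, for any fixed secrets,

$$
\sum_t\mathbb E\,D_{KL}(P'_t\,\|\,P_t)=I(\xi;x_1,\dots,x_T)\le H(\xi)=O(\log n).
$$

By Pinsker's inequality, the average of $\mathbb E\|P'_t-P_t\|_1$ is $o(1)$. ∎

*Proof of Theorem 1(a).* Suppose a polynomial-time predictor has error at most $\epsilon$, and put $\Delta=(v-\epsilon)/4>0$.

For KL loss, mix each prediction with the uniform distribution, keeping weight $e^{-\Delta}$ on the prediction. This adds at most $\Delta$ to the error. In all cases, $F$ is now bounded and uniformly continuous on the pairs that can arise.

Given the records of the frames, choose a uniform starting position, run the predictor, and compute

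$$
Y=\frac1T\sum_tF(Z_t,Q_t).
$$

Choose $J$ large and $\eta$ small. Lemma 4 and uniform continuity then give $\mathbb E_{\rm real}Y\le\epsilon+2\Delta$ for large $D$.

In the ideal version, blocks are independent, their keys are uniform, and each time $t$ has a uniform position in its block. Even if the predictor is told this position, its only information about $Z_t$ is the earlier part of that block. Hence $\mathbb E_{\rm ideal}Y\ge v=\epsilon+4\Delta$.

Approximate $F$ within $\Delta/2$ by a finite table, and rescale $Y$ to $[0,1]$. The result is a polynomial-time statistic with a constant gap, contradicting Lemma 2. ∎

## 7 Information Theoretic Lower Bound

*Proof of Theorem 3.* Take a code from Lemma 3 with $R=\alpha$, and choose $k,\delta$ to satisfy (6.1) with $k-1$ in place of $k/2-1$. Given $n$, take the largest $D$ for which the right side of (6.2) is at most $n$. Its logarithm is $(1-o(1))\ln n$, so $T\le D^{k-1}$ for large $n$.

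Use the construction of Section 6.1 with one change. For $j>k$, the keys of chunk $j$ are $f_j(i_{j-k},\dots,i_{j-1})$, where the functions $f_j:[D]^k\to\{0,1\}^{mr}$ are independent and uniformly random. Every fixed choice of these functions gives a stationary process.

We first bound its mutual information. Revealing the position of the cut in its frame costs at most $\ln(Jmb)$, after which only that frame matters. Suppose the cut is in chunk $j$, and let $W_s$ denote chunk $s$ together with its index. Then

$$
I(W_{\le j};W_{>j})=\sum_{s>j}I(W_{\le j};W_s\mid W_{j+1},\dots,W_{s-1})\le kmr\ln2.
$$

Indeed, $W_s$ depends on the past only through its $mr$ key bits, and for $s>j+k$ these are determined by the conditioning. The symbols of chunk $j$ that follow the cut add at most $mb\ln d$. The total is at most $\ln n$.

Now average over the functions, and condition on the records of all frames before a given one. Its keys are fresh uniform bits until some $f_j$ is evaluated on a previously used tuple. In an ideal frame each tuple is uniform. The given frame can therefore be coupled to an independent ideal frame, with failure probability at most $JT/D^k=o(1)$.

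It follows that the statistic $Y$ of Section 6.2 has $\mathbb EY\ge v-o(1)$ for every predictor. Lemma 4 holds with the same proof and $\eta=0$. A predictor with error at most $\epsilon$ for every choice of the functions would thus have $\mathbb EY\le\epsilon+2\Delta<v$, a contradiction. ∎

## Appendix A. Proof of Lemma 1

We first replace $G$ by a positive semidefinite matrix with bounded entries, and then compete with that matrix.

**A bounded comparator.** We may assume $G(a_i,b_i)>0$ for all $i$. Let $\mu,\nu$ be the empirical distributions of the $a_i$ and of the $b_i$. Put

$$
\gamma_{ih}=\frac{f_h(a_i)g_h(b_i)}{G(a_i,b_i)},\qquad \pi_h=\frac1M\sum_i\gamma_{ih}.
$$

Terms of zero weight are omitted below. Let $\phi_h(a)$ be the average of $\gamma_{ih}$ over the $i$ with $a_i=a$, and define $\psi_h(b)$ likewise. Set these to zero on unobserved values.

Write $f_hg_h$ as a weight times a product of two distributions. The weights sum to at most one. By Gibbs' inequality, the $\gamma$-weighted log-likelihood is maximized when these three factors are $\pi_h$, $\mu\phi_h/\pi_h$ and $\nu\psi_h/\pi_h$. (This is one step of the EM algorithm.) Thus

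$$
\sum_i\ln G(a_i,b_i)=\sum_{i,h}\gamma_{ih}\ln\frac{f_h(a_i)g_h(b_i)}{\gamma_{ih}}
\le\sum_{i,h}\gamma_{ih}\ln\frac{\mu(a_i)\nu(b_i)\phi_h(a_i)\psi_h(b_i)}{\pi_h\gamma_{ih}}.
$$

Let $c_h=\min(n,1/\pi_h)$ and $K(a,b)=\sum_hc_h\phi_h(a)\psi_h(b)$. Replacing $1/\pi_h$ by $c_h$ loses at most $M/e$, because $z\ln(1/(nz))\le1/(en)$. Jensen's inequality then gives

$$
\sum_i\ln G(a_i,b_i)\le\sum_i\ln\big(\mu(a_i)\nu(b_i)K(a_i,b_i)\big)+M/e. \tag{A.1}
$$

Moreover, for every $a$,

$$
\sum_b\nu(b)K(a,b)=\sum_hc_h\pi_h\phi_h(a)\le1. \tag{A.2}
$$

Let $X^*$ be the Gram matrix of the $2N$ vectors $(\sqrt{c_h}\phi_h(a))_h$ and $(\sqrt{c_h}\psi_h(b))_h$. Its entries lie in $[0,n]$, its trace is at most $2nN$, and its off-diagonal block is $K$. For a symmetric matrix $X$ of this size, let $X(a,b)$ denote the entry in that block.

**The predictions.** Let $\mu_i,\nu_i$ be the add-one estimates of the marginals from the first $i-1$ pairs. Each has log-loss regret at most $\ln\binom{M+N-1}{N-1}\le N\ln(T+1)$ against the empirical marginal. Given a matrix $X_i$, predict

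$$
q_i(a)=\mu_i(a),\qquad q_i(b\mid a)\ \propto\ \nu_i(b)\big(1+X_i(a,b)^+\big),
$$

where $z^+=\max(z,0)$.

Let $\varphi(z)=-\ln(1+z)$ for $z\ge0$ and $\varphi(z)=-z$ for $z<0$. Define

$$
W_i(X)=\sum_b\nu_i(b)\big(1+X(a_i,b)^+\big),
$$

$$
\Lambda_i(X)=\varphi\big(X(a_i,b_i)\big)+\frac{i}{3T}W_i(X)-1+\ln\frac{3T}{i}.
$$

The function $\Lambda_i$ is convex. Since $\ln z\le z-1$,

$$
\ln\frac{\nu_i(b_i)}{q_i(b_i\mid a_i)}\le\Lambda_i(X_i). \tag{A.3}
$$

If $\nu(b)>0$ then $\nu_i(b)\le2M\nu(b)/i$, and otherwise $K(a,b)=0$. So (A.2) gives $W_i(X^*)\le1+2M/i\le3T/i$, and hence

$$
\Lambda_i(X^*)\le-\ln K(a_i,b_i)+\ln(3T/i). \tag{A.4}
$$

**The update.** Let $\nabla_i$ be a symmetric subgradient of $\Lambda_i$ at $X_i$. The absolute values of its entries sum to at most $2$. Thus its operator norm is at most $2$, and $\langle X^*,\nabla_i^2\rangle\le4n$. With $\zeta=\sqrt{N/T}\le1/4$, set

$$
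X_i=\exp\Big(-\sum_{j<i}(\zeta\nabla_j+\zeta^2\nabla_j^2)\Big).
$$

The exponent has norm at most $3\sqrt{NT}$, which gives the stated lower bound on probabilities.

For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore gives

$$
\operatorname{tr}X_{i+1}\le\operatorname{tr}X_i-\zeta\langle X_i,\nabla_i\rangle.
$$

Klein's inequality gives $\operatorname{tr}X_{M+1}\ge\langle X^*,\ln X_{M+1}\rangle-\operatorname{tr}(X^*\ln X^*)$. Combining these with $\operatorname{tr}X_1=2N$ and convexity,

$$
\sum_i\big(\Lambda_i(X_i)-\Lambda_i(X^*)\big)\le\sum_i\langle X_i-X^*,\nabla_i\rangle
\le\frac{2N+2nN\ln(2nN)}{\zeta}+4\zeta nT.
$$

The right side is $O(n\sqrt{NT}\ln(nT))$, a bound that also absorbs the two marginal regrets. Add (A.1), (A.3) and (A.4). The remaining terms satisfy

$$
\frac Me+\sum_{i\le M}\ln\frac{3T}i\le M\ln\frac{3e^{1+1/e}T}{M}\le M\ln\frac{12T}M. \qquad ∎
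$$

## Appendix B. Proof of Lemma 3

We use the following form of soft covering. Let $(A,B)$ be finite random variables, and let $\iota=\ln(\Pr(B\mid A)/\Pr(B))$. For independent copies $A_1,\dots,A_N$ of $A$ and any $\tau$,

$$
\mathbb E\Big\|\frac1N\sum_w\mathrm{Law}(B\mid A=A_w)-\mathrm{Law}(B)\Big\|_1\le2\Pr(\iota>\tau)+\sqrt{e^\tau/N}. \tag{B.1}
$$

To verify this, split each conditional probability according to whether $\iota>\tau$. The part above the threshold contributes at most the first term. For the other part, the sample average at $B=y$ has variance at most $e^\tau\Pr(B=y)^2/N$. Summing the standard deviations gives the second term.

Choose an experiment with $\mathsf V>\epsilon$, and $\delta>0$ with $\mathsf H>R(\mathsf I+\delta)$. By continuity, we may assume that its distributions $P$ have rational entries. Let $\pi_s$ be the law of $P$ given $S=s$. As $b\to\infty$, choose sequences $s_1,\dots,s_b$ whose empirical laws converge to that of $S$. Put $r=\lceil b(\mathsf I+\delta)/\ln2\rceil$, and draw all $Z_j(w)\sim\pi_{s_j}$ independently.

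For each $j$, apply (B.1) with $N=2^r$ to

$$
A=(P^{(1)},\dots,P^{(b)}),\qquad B=(X^{(1)},\dots,X^{(j-1)},P^{(j)}),
$$

where $P^{(i)}\sim\pi_{s_i}$ and $X^{(i)}\sim P^{(i)}$, independently over $i$. Here $\iota$ is a sum of at most $b$ independent bounded terms, and its mean is at most $b\mathsf I+o(b)$. With $\tau=b(\mathsf I+\delta/2)$, Chebyshev's inequality makes (B.1) $o(1)$, uniformly in $j$.

In the reference law of $B$, the distribution $P^{(j)}$ is independent of the preceding symbols. By the triangle inequality, some fixed code therefore satisfies

$$
\frac1b\sum_j\mathbb E\big\|\mathrm{Law}(Z_j(w)\mid u_{<j})-\pi_{s_j}\big\|_1=o(1).
$$

On priors supported on the experiment's finite set of distributions, both $\pi\mapsto H(\mathbb E_\pi P)$ and $\pi\mapsto\inf_Q\mathbb E_\pi F(P,Q)$ are uniformly continuous. For KL loss, the latter is a mutual information. Hence $v\to\mathsf V$ and

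$$
\frac{H(\mu)}b=\frac1b\sum_jH(u_j\mid u_{<j})\to\mathsf H.
$$

Any sufficiently large $b$ gives the required code. ∎

## Appendix C. Evaluating the Exponent

The examples below have value exactly $\epsilon$. An arbitrarily small increase in their bias makes the value exceed $\epsilon$.

**KL loss.** Since $\mathsf V=\mathsf I$ and $\mathsf H\le\ln d$, we have $\rho\le(\ln d)/\epsilon$. For equality, let $P$ be a mixture of the uniform distribution and a uniformly chosen point mass, with the weight chosen so that $\mathsf I=\epsilon$.

**$\ell_1$ loss.** Predicting $\mathbb E[P\mid S]$ gives $\mathsf V\le\sqrt{2\mathsf I}$, so $\rho\le2(\ln d)/\epsilon^2$. For even $d$, give the symbols in one half of the alphabet probability $(1+\epsilon)/d$ and the rest $(1-\epsilon)/d$, with a fair coin choosing the favored half. Then $\mathsf V=\epsilon$, $\mathsf H=\ln d$ and $\mathsf I=\epsilon^2/2+O(\epsilon^4)$.

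**Zero-one loss.** Let $\hat x$ be a mode of $P$, and put $\beta_s(x)=\Pr(\hat x=x\mid S=s)$. Predicting $\beta_S$ shows that $\mathsf V\le\mathbb Eg$, where

$$
g=\mathbf 1\{\hat x=X\}-\beta_S(X).
$$

Compare the experiment with the law that makes $P$ and $X$ independent given $S$. The KL divergence between the two is $\mathsf I$. Under the latter, $g$ has mean zero and variance $\omega=\mathbb E[\beta_S(X)(1-\beta_S(X))]$.

Pinsker's inequality for the event $\{\hat x=X\}$ gives $\mathsf V\le\sqrt{\mathsf I/2}$, so $\rho\le(\ln d)/(2\epsilon^2)$. For $d=2$, a coin with heads probability $1/2\pm\epsilon$ and a random sign matches this asymptotically. At $\epsilon=0.05$ these bounds give $138.3<\rho<138.7$.

For large $d$, the variational formula for KL divergence and the bound $g\le1$ give, for $0<\theta<3$,

$$
\theta\,\mathbb Eg\le\mathsf I+\omega(e^\theta-1-\theta)\le\mathsf I+\frac{\omega\theta^2}{2(1-\theta/3)}.
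$$

Optimizing gives $\mathsf V\le\sqrt{2\omega\mathsf I}+\mathsf I/3$. Experiments with $\mathsf I\ge\epsilon^{3/2}$ have $\mathsf H/\mathsf I=o(\epsilon^{-2}\ln d)$. All others with $\mathsf V>\epsilon$ satisfy

$$
\mathsf H/\mathsf I\le(2+o(1))\,\omega\mathsf H/\epsilon^2.
$$

Let $a=\Pr(\beta_S(X)\ge1/\ln d)$. Given $S$, at most $\ln d$ symbols satisfy this condition. Thus

$$
\omega\le\frac a4+\frac1{\ln d},\qquad \mathsf H\le(1-a)\ln d+\ln(2\ln d).
$$

Since $a(1-a)\le1/4$, we obtain $\rho\le(1+o(1))(\ln d)/(8\epsilon^2)$.

For a matching example, let $S$ be a fair bit. If $S=0$, let $P$ be uniform on $[d]$. If $S=1$, let $P$ be a coin with heads probability $1/2\pm2\epsilon$ and a random sign. Then $\mathsf V=\epsilon$, $\mathsf H\ge\frac12\ln d$, and $\mathsf I=4\epsilon^2+O(\epsilon^4)$. ∎
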